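# ON THE POWER OF SILVERMAN'S TEST FOR MULTIMODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which sequences of alternatives are detected by Silverman's bootstrap test for at most $j$ modes. The test is applied on the whole line, with any calibration factor $\lambda$ of the kind introduced by Hall and York. We mainly consider smooth densities on a compact interval that are bounded away from zero, rising at the left end and falling at the right. When their level points have order at most $k$, in a uniform sense, we determine when the $p$-value tends to zero, apart from one boundary case. For $k=3$ the test is optimal: it is consistent against a sequence of alternatives whenever any test is. For $k\ge3$, the depth that an extra mode needs in the worst case has exact order $n^{-3/(2k+1)}$. With no bound on the order of level points, that depth is $(\log n)^{-3/2}$, however smooth the densities. Finally, for fixed $k$, lowering the nominal level controls the size uniformly if $\lambda<\lambda_0=1.123\ldots$. If $\lambda>\lambda_0$, the size tends to one near densities with a shoulder. The published calibrations for levels 5% and 1% exceed $\lambda_0$.

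*Key words and phrases:* Bootstrap, calibration, critical bandwidth, local alternatives, mode, separation rate, total positivity.

## 1. Introduction

The test of Silverman (1981) finds the least bandwidth at which a kernel density estimator has at most $j$ modes, and compares it with a bootstrap version. Its theory has been developed for one density at a time. Under a regular null density the critical bandwidth has order $n^{-1/5}$ (Silverman (1983), Mammen, Marron and Fisher (1992)). For $j=1$, Hall and York (2001) obtained asymptotically correct level by inserting a factor $\lambda$ into the comparison. They also proved consistency against a fixed, compactly supported alternative, and raised the matter of local alternatives.

Consistency against a fixed alternative does not say how pronounced a mode must be for $n$ observations to reveal it, or whether another test would do better. We answer both questions, for every $j$ and every fixed $\lambda$. We treat the whole-line test and compactly supported distributions. Except in Theorem 3.1, these have smooth densities that are bounded below and have nonzero slopes at the endpoints, as specified in Section 2.2.

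Two deterministic bandwidths govern the test. One is the smoothing needed to remove the extra modes of the true density. The other is the smoothing needed to suppress sampling noise where the density is flattest, which may be far from those modes. When level points have uniformly bounded order, we show that the $p$-value tends to zero for every $\lambda$ if and only if the ratio of the first bandwidth to the second diverges.

If nothing flatter than a shoulder is permitted, it follows that Silverman's test detects every sequence of alternatives that any test can detect. No logarithmic factor is lost, even against a test designed with knowledge of the alternative. A flatter point, however, can conceal a mode elsewhere. Without a bound on flatness, the worst-case sample size needed to find a mode of depth $\delta$ satisfies $\log n\asymp\delta^{-2/3}$, whereas other tests need only a power of $1/\delta$.

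The same analysis sets a limit to calibration. Let $\lambda_0=1.123\ldots$ solve $\lambda^{-3}+(1+\lambda^2)^{-3/2}=1$. For $\lambda<\lambda_0$, which includes Silverman's original test, a small nominal level controls the size uniformly over each class of bounded order. For $\lambda>\lambda_0$ there is a sequence of regular null densities, approaching one with a shoulder, along which the test rejects with probability tending to one.

The closest earlier work is that of Cheng and Hall (1999), who calibrated the test at a fixed null density with a shoulder, where the relevant bandwidth is $n^{-1/7}$. The difficulty caused by exactly flat regions is discussed by Kostyshak (2025), who modifies the test to accommodate them. Hall, Minnotte and Zhang (2004) studied other kernels, and Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) combined the critical bandwidth with the excess mass statistic. Dümbgen and Walther (2008) established optimality properties of a different, multiscale, procedure. Our change of measure in Section 5.4 adapts their method for lower bounds. We know of no earlier separation rates for Silverman's test.

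Section 2 defines the test and the two bandwidths. Section 3 states the results, and Section 4 relates them to the published calibration and to normal mixtures. Section 5 contains the proofs.

## 2. Bootstrap Test and Its Two Bandwidths

### 2.1. Testing the hypothesis of at most $j$ modes

Fix $j\ge1$. Let $K$ be the standard normal density, $K_h(x)=h^{-1}K(x/h)$ and $\sigma^2=\int (K')^2$. For a compactly supported distribution $F$ put $f_h=K_h*F$, and let $N(f_h)$ be its number of modes. Thus $f_h'$ has $2N(f_h)-1$ changes of sign. The function $h\mapsto N(f_h)$ is nonincreasing and right-continuous (Silverman (1981)). Define
$$h(F)=\inf\{h>0:N(f_h)\le j\},$$
written $h(f)$ when $F$ has density $f$. The null hypothesis is $h(F)=0$. If $F$ is supported in $[0,1]$ then $h(F)\le\frac12$, because $f_{1/2}$ is log-concave.

Given a random sample $\mathcal X=\{X_1,\ldots,X_n\}$, let $\hat f_h$ and $\hat h$ be the versions of $f_h$ and $h(F)$ for the empirical distribution. Draw $X_1^*,\ldots,X_n^*$ from $\hat f_{\hat h}$, without rescaling, and define $\hat f_h^*$ and $\hat h^*$ from this resample. For $\lambda>0$ put
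$$p_n(\lambda)=P(\hat h^*>\lambda\hat h\mid\mathcal X)=P\{N(\hat f^*_{\lambda\hat h})>j\mid\mathcal X\}.$$
The test rejects when $p_n(\lambda)\le\alpha$. Silverman takes $\lambda=1$. Hall and York take a value $\lambda_\alpha$ for which the limiting level at a fixed regular unimodal density is $\alpha$.

Convergence of $p_n(\lambda)$ is in probability unless stated otherwise. We say that $p_n(\lambda)$ is *bounded away from zero* if
$$\lim_{\alpha\downarrow0}\limsup_{n\to\infty}P\{p_n(\lambda)\le\alpha\}=0 .$$

### 2.2. Classes of densities

For $B\ge2$, let $\mathcal S(B)$ consist of the densities that vanish outside $[0,1]$, have three continuous derivatives on $[0,1]$, and satisfy there
$$f\ge 1/B,\qquad |f^{(i)}|\le B\quad(0\le i\le3),\qquad f'(0)\ge1/B,\qquad f'(1)\le-1/B .$$
For $k\ge3$, let $\mathcal F_k(B)$ consist of those $f\in\mathcal S(B)$ with two further properties:

- $f$ has $k$ continuous derivatives on $[0,1]$, each bounded by $B$;
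- on every subinterval of length $1/B$, one of $f',\ldots,f^{(k)}$ has modulus at least $1/B$ throughout.

A level point is a zero of $f'$, and its order is the least $i\ge2$ for which $f^{(i)}$ does not vanish there. An ordinary mode has order 2 and a shoulder has order 3. In $\mathcal F_k(B)$ the order is at most $k$.

The *depth* $\Delta(f)$ is the supremum of those $\delta$ for which there are level points $x_0<\cdots<x_{2j}$ in $[0,1]$ with
$$(-1)^i\{f(x_i)-f(x_{i+1})\}\ge\delta,\qquad 0\le i<2j .$$
We put $\Delta(f)=0$ if there is no such $\delta>0$.

### 2.3. The noise bandwidth

For $f\in\mathcal F_k(B)$, $x\in[0,1]$ and $h\le1$, define
$$m(x,h)=\max_{1\le i\le k}h^{i-1}|f^{(i)}(x)|,\qquad z(x,h)^2=\frac{nh^3\,m(x,h)^2}{\sigma^2f(x)} .$$
Then $z(x,h)$ compares the slope of $f$ near $x$ with the standard deviation of $\hat f_h'(x)$. The *noise bandwidth* $b=b_n(f)$ is the solution in $(0,1)$ of
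$$b^{-1}\int_0^1\exp\{-\tfrac12z(x,b)^2\}\,dx=1 .\tag{2.1}$$
It exists and is unique, since the left side is continuous, strictly decreasing, unbounded as $b\downarrow0$ and less than 1 at $b=1$. Put
$$z_{\min}=\min_xz(x,b),\qquad v(\lambda)=\lambda^{-3}+(1+\lambda^2)^{-3/2}.$$
The two terms of $v$ are the relative variances contributed to $(\hat f^*_{\lambda\hat h})'$ by the resample and by the sample. Let $\lambda_0$ solve $v(\lambda_0)=1$.

## 3. Theoretical Results

### 3.1. Behaviour of the $p$-value

The sampled distribution may depend on $n$. Our first result needs no smoothness.

**Theorem 3.1.** *For each $j$ and $\lambda$ there is a constant $A$ such that $p_n(\lambda)\to0$, uniformly over all distributions $F$ on $[0,1]$ with $h(F)\ge A(\log n)^{-1/2}$.*

The next theorem is our main tool. Every sequence in $\mathcal F_k(B)$ has a subsequence to which one of its three parts applies.

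**Theorem 3.2.** *Let $f_n\in\mathcal F_k(B)$, and suppose that $h(f_n)/b_n(f_n)\to\rho\in[0,\infty]$.*

(a) *If $\rho=\infty$, then $p_n(\lambda)\to0$ for every $\lambda>0$.*

(b) *If $\rho<\infty$ and $z_{\min}$ is bounded, then $p_n(\lambda)$ is bounded away from zero for every $\lambda>0$.*

(c) *If $\rho<\infty$ and $z_{\min}\to\infty$, then $p_n(\lambda)\to0$ when $v(\lambda)<\max(1,\rho)^3$, and $p_n(\lambda)\to1$ when $v(\lambda)>\max(1,\rho)^3$.*

We do not treat equality in (c). Since $v(0+)=\infty$, the theorem shows that in $\mathcal F_k(B)$ the bootstrap distribution of $\hat h^*/\hat h$ collapses to zero if and only if $h(f_n)/b_n(f_n)\to\infty$.

### 3.2. Size of the test

Let $\mathcal N_k(B)$ be the set of densities in $\mathcal F_k(B)$ with at most $j$ modes.

**Theorem 3.3.** (a) *If $\lambda<\lambda_0$ then, for all $k\ge3$ and $B$,*
$$\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal N_k(B)}P_f\{p_n(\lambda)\le\alpha\}=0 .$$

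(b) *For each $k\ge3$ and sufficiently large $B$, there are $f_n\in\mathcal N_k(B)$ such that $p_n(\lambda)\to0$ for every $\lambda>\lambda_0$. Each $f_n$ has exactly $j$ modes, and all its level points have order 2.*

Part (a) says that any prescribed size is attained at some nominal level. It does not say that the size is at most the nominal level.

### 3.3. Optimality when $k=3$

**Theorem 3.4.** *Let $f_n\in\mathcal F_3(B)$ have more than $j$ modes. The following are equivalent:*

(i) *$p_n(\lambda)\to0$ for some $\lambda>0$;*

(ii) *$p_n(\lambda)\to0$ for every $\lambda>0$;*

(iii) *$n^{1/7}h(f_n)\to\infty$;*

(iv) *some sequence of tests has size over $\mathcal N_3(2B)$ tending to 0, and power against $f_n$ tending to 1.*

*When they hold, Silverman's original test, with nominal level tending to zero sufficiently slowly, has the properties in* (iv).

The tests in (iv) may depend on $f_n$ in any way.

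### 3.4. Worst-case power

Densities in $\mathcal S(B)$ can be estimated with uniform error of order $(n^{-1}\log n)^{3/7}$ (Stone (1983)), so a plug-in test detects all depths of larger order. Silverman's test falls behind this rate as soon as $k\ge4$.

**Theorem 3.5.** *Let $k\ge3$.*

(a) *If $f_n\in\mathcal F_k(B)$ and $n^{3/(2k+1)}\Delta(f_n)\to\infty$, then $p_n(\lambda)\to0$ for every $\lambda$.*

(b) *For sufficiently large $B$ and each $A>0$, there are $f_n\in\mathcal F_k(B)$, with $\Delta(f_n)\ge An^{-3/(2k+1)}$ for large $n$, such that $p_n(\lambda)$ is bounded away from zero for every $\lambda$.*

Suppose $j=1$ and $f\in\mathcal S(B)$ is fixed, with a single level point, of order 2. Then $p_n(\lambda)$ has a limiting distribution that does not depend on $f$; see Hall and York (2001) and Section 5.7. We call this the *regular null limit*.

**Theorem 3.6.** (a) *For each $j$, $B$ and $\lambda$ there is a constant $A$ such that $p_n(\lambda)\to0$, uniformly over $f\in\mathcal S(B)$ with $\Delta(f)\ge A(\log n)^{-3/2}$.*

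(b) *Let $B$ be sufficiently large and $\delta_n=o\{(\log n)^{-3/2}\}$. There are $f_n\in\mathcal S(B)$, with $\Delta(f_n)\ge\delta_n$ for large $n$, such that for every $\lambda$ the distribution of $p_n(\lambda)$ converges to the regular null limit. The $f_n$ are infinitely differentiable on $[0,1]$, and each derivative is bounded uniformly in $n$.*

In particular, a test of unimodality calibrated to have level $\alpha$ in the regular null limit has limiting power at most $\alpha$ against the alternatives in (b).

## 4. Numerical Consequences

Since $v(1.12)>1>v(1.125)$, the threshold $\lambda_0$ lies between these values. Table 1 compares it with the factors given by formula (4.1) of Hall and York (2001).

Table 1. Calibration factors and the function $v$.

| Test | $\lambda$ | $v(\lambda)$ |
|---|---|---|
| Uncalibrated | 1 | 1.354 |
| Calibrated, $\alpha=0.10$ | 1.110 | 1.031 |
| Calibrated, $\alpha=0.05$ | 1.129 | 0.985 |
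| Calibrated, $\alpha=0.01$ | 1.149 | 0.943 |

Theorem 3.3(b) applies to the last two rows. This does not conflict with their accuracy at each fixed regular density. The effect comes from extreme values and the margins are small, so we expect it to emerge slowly as $n$ grows.

Hall and York simulated power for the mixtures $\frac12K(x-\mu)+\frac12K(x+\mu)$. Truncate these to a fixed symmetric interval, take $j=1$, and let $\epsilon^2=\mu^2-1\downarrow0$. After an affine change of variable they lie in some $\mathcal F_4(B)$. In the original coordinates, $f'(\epsilon s)/\epsilon^3$ tends to a multiple of $s-s^3/3$, which convolution with $K_r$ turns into $(1-r^2)s-s^3/3$. Hence $h(f)\asymp\epsilon$.

By (5.6) below, $b=O(n^{-1/9})$. At the centre $m(\cdot,b)=O(\epsilon^2b+b^3)$, so if $\epsilon=O(n^{-1/9})$ then $z_{\min}$ is bounded and, by (5.6) again, $b\asymp n^{-1/9}$. Theorem 3.2 therefore shows that $p_n(\lambda)\to0$ if and only if $n^{2/9}(\mu-1)\to\infty$.

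## 5. Technical Arguments

We usually omit the subscript $n$, and $c,C$ denote positive constants not depending on $n$. It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely.

Put $\tau=1/(4B^2)$ and $\mathcal I=[\tau,1-\tau]$. For $f\in\mathcal S(B)$ we have $f'\ge1/(2B)$ on $[0,2\tau]$ and $f'\le-1/(2B)$ on $[1-2\tau,1]$. On $\mathcal I$, the truncation of $f$ at 0 and 1 affects $f_h$ and its derivatives only by $O(e^{-c/h^2})$.

A *scale* is a sequence $\beta\to0$ with $\beta\ge cn^{-1/5}$. For $\mu>0$ we often use the decomposition
$$(\hat f^*_{\mu\hat h})'=f_H'+(\hat f_H-f_H)'+(\hat f^*_{\mu\hat h}-\hat f_H)',\qquad H=\hat h\,(1+\mu^2)^{1/2}.\tag{5.1}$$
The last term has conditional mean zero.

### 5.1. Fluctuations and tails

Let $\hat g_h$ be the kernel estimator based on $n$ draws $Y_i$ from a density $g\le3B$. For a scale $\beta$ put
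$$Z(x,r)=(n\beta^3)^{1/2}(\hat g_{r\beta}-g_{r\beta})'(x).$$

**Lemma 5.1.** *Let $\mathcal R\subset(0,\infty)$ be a compact interval, and $J$ an interval of length at most $\beta$. Take suprema over $J\times\mathcal R$.*

(a) $E\sup\{Z^2+(\beta\,\partial_xZ)^2\}\le C$.

(b) *If $\sup\operatorname{var}Z\le s^2$, where $s\ge c$, then for each $\theta<1$, large $n$ and $0\le t\le B(n\beta^3)^{1/2}$,*
$$P(\sup|Z|\ge t)\le C\exp\{-\theta t^2/(2s^2)\}.$$

**Proof.** $Z$ is the centred version of $(n\beta)^{-1/2}\sum_iK_r'\{(x-Y_i)/\beta\}$. Each of its derivatives in $(x/\beta,r)$ has bounded variance, so Sobolev's inequality gives (a).

Let $S$ be a supremum of sums of independent, identically distributed, centred terms bounded by $U$, each sum having variance at most $s^2$. The inequality of Bousquet (2002) gives
$$P(S\ge ES+t)\le\exp\{-t^2/(2s^2+4U\,ES+2Ut/3)\}.$$
Here $ES=O(1)$, $U=O\{(n\beta)^{-1/2}\}$ and $Ut=O(\beta)$, which proves (b). ∎

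Sum (a) over intervals covering $[-1,2]$, and argue likewise for $\hat g$ itself. This gives
$$\sup_{[-1,2]\times\mathcal R}|\hat g^{(i)}_{r\beta}-g^{(i)}_{r\beta}|=O_p\{(n\beta^{2i+2})^{-1/2}\},\qquad i=0,1,2.\tag{5.2}$$
Suppose $f\in\mathcal S(B)$ and $\hat h/\beta\in\mathcal R$. Outside an event of vanishing probability, $\hat f_{\hat h}\le2B$ and $\hat f_{\hat h}-f=o(1)$ uniformly near $\mathcal I$. So Lemma 5.1 also applies to the resample, conditionally on $\mathcal X$. For both sample and resample,
$$\operatorname{var}Z(x,r)=\sigma^2r^{-3}f(x)+o(1)\quad\text{uniformly on }\mathcal I .$$

**Lemma 5.2.** *Fix $\mu>0$.*

(a) *If $A$ is large then, uniformly over datasets in $[0,1]$ with $\hat h\ge A(\log n)^{-1/2}$, the conditional probability that $(\hat f^*_{\mu\hat h})'$ has a zero outside $[-\hat h,1+\hat h]$ tends to 0.*

(b) *Let $f\in\mathcal S(B)$, let $\beta$ be a scale and fix $r>0$. With probability tending to 1, $f'_{r\beta}$ and $\hat f'_{r\beta}$ have no zero outside $\mathcal I$. The same holds for $(\hat f^*_{\mu\hat h})'$ if $\hat h/\beta$ and $\beta/\hat h$ are $O_p(1)$.*

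**Proof.** By symmetry consider the right tail. Write $h=\hat h$ and $x=1+yh$. Put $M=n$ in (a) and $M=n\beta$ in (b). The conditional expected number of resampled points beyond $x$ is at most
$$e^{-y^2/2}\sum_i e^{-(1-X_i)^2/(2h^2)}=O_p(M)\,e^{-y^2/2}.$$
Fix a small $\eta>0$ and put $y_n=\{2(1+\eta)\log M\}^{1/2}$. With probability tending to 1 there are no such points for $y\ge y_n$, and the derivative is then negative there.

Put $D=1/h$ in (a) and $D=1$ in (b). At least a multiple of $M$ observations lie within $Dh$ of 1, with arbitrarily high probability in case (b). So for $1\le y\le y_n$, if $\eta$ is small and $A$ large,
$$nh\hat f_H(x)\ge cM\exp[-(y_n+D)^2/\{2(1+\mu^2)\}]\ge M^c .$$
The bounded variables $\xi_i=-K'\{(x-X_i^*)/(\mu h)\}$ have conditional mean $-\mu^2h^2\hat f_H'(x)\ge ch\hat f_H(x)$. Since $(K')^2\le CK$, their variance is at most $Ch\hat f_H(x)$. Bernstein's inequality gives $P(\sum\xi_i\le1\mid\mathcal X)\le\exp(-cM^c)$. The sum has Lipschitz constant $Cn$ in $y$, so a union bound over a grid shows that it is positive throughout $[1,y_n]$. Thus there is no zero beyond $1+h$, which proves (a).

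In (b), $f_H'\le-c$ on $[1-\tau,1+h]$, while the other terms of (5.1) are $o_p(1)$ by (5.2). The same reasoning applies to $f'_{r\beta}$ and $\hat f'_{r\beta}$ on $[1-\tau,1]$, and they are negative beyond 1. ∎

### 5.2. Proof of Theorem 3.1

We need a quantitative form of the variation-diminishing property.

**Lemma 5.3.** *Let $F$ be supported in $[0,1]$, let $h\le\frac12$ and suppose $N(f_h)\le j$. Put $H=h(1+\mu^2)^{1/2}$. There is $C=C(j,\mu)$ such that any function $u$ with*
$$\|u-f_H'\|_{C^{2j-1}[-1,2]}\le e^{-C/h^2}$$
*has at most $2j-1$ zeros in $[-1,2]$.*

**Proof.** Let $y_1<\cdots<y_d$ be the points where $f_h'$ changes sign. They lie in $[0,1]$, and $d\le2j-1$. With $t=(\mu h)^{-2}$ we have $f_H'=K_{\mu h}\,U$, where
$$U(x)=\int e^{txy}w(y)\,dy,\qquad w(y)=e^{-ty^2/2}f_h'(y).$$
Suppose $u$ vanishes at $x_0<\cdots<x_d$ in $[-1,2]$. Writing $\Pi$ for the Vandermonde product, define the linear functional
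$$D(G)=\frac{\det\big[e^{tx_iy_1},\ldots,e^{tx_iy_d},G(x_i)\big]_{0\le i\le d}}{\Pi(x_0,\ldots,x_d)\,\Pi(y_1,\ldots,y_d)} .$$
Then $D(u/K_{\mu h})=0$. Taking divided differences in the rows and in the first $d$ columns gives
$$|D(U)|=|D(U-u/K_{\mu h})|\le e^{C_1/h^2}\|u-f_H'\|_{C^d[-1,2]} .$$

For real diagonal matrices $X,Y$ of order $d+1$, with entries $x_i$ and $y_l$, the formula of Harish-Chandra (1957) states that
$$\det(e^{tx_iy_l})=c_d\,t^{d(d+1)/2}\,\Pi(x)\,\Pi(y)\int\exp\{t\operatorname{tr}(XQYQ^*)\}\,dQ .$$
Here $c_d>0$, and $dQ$ is Haar probability measure on the unitary group. (Its use for total positivity is due to Gross and Richards (1989).) Hence $D(e^{t\,\cdot\,y})$ is $\prod_l(y-y_l)$ times a positive factor. That factor is at least $e^{-C_2/h^2}$ for $y\in[-2,-1]$.

The function $w(y)\prod_l(y-y_l)$ has constant sign on the line, and modulus at least $e^{-C_3/h^2}$ on $[-2,-1]$. Therefore $|D(U)|\ge e^{-(C_2+C_3)/h^2}$. This is a contradiction if $C>C_1+C_2+C_3$. ∎

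Now put $h=h(F)/2$, and take $A$ so large that $e^{-C/h^2}>n^{-1/4}$ for both $\mu=1$ and $\mu=\lambda$. Consider a kernel estimator with a given bandwidth of at least $c(\log n)^{-1/2}$. By the Sobolev and Chebyshev inequalities, its first $2j$ derivatives lie within $n^{-1/4}$ of their means on $[-1,2]$, with probability tending to 1 uniformly in the sampled distribution.

If $\hat h\le h$, apply Lemma 5.3 to the empirical distribution, with $\mu=1$ and $u=f'_{\sqrt2h}$. On the event just described this gives $N(f_{\sqrt2h})\le j$, which is false. So $P(\hat h>h)\to1$. Apply the lemma again, at bandwidth $\hat h$, with $\mu=\lambda$ and $u=(\hat f^*_{\lambda\hat h})'$. Together with Lemma 5.2(a), this proves the theorem. ∎

### 5.3. Counting modes in $\mathcal F_k(B)$

Let $f\in\mathcal F_k(B)$. Since $m(x,h)\ge h^{k-1}/B$, Taylor's theorem gives
$$m(y,h)\le C(1+|y-x|/h)^{k-1}m(x,h).\tag{5.3}$$

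Cut $\mathcal I$ into boundedly many pieces of length at most $1/B$. On each, some $f^{(i)}$ has modulus at least $1/B$. Let $\mathcal Z$ consist of the endpoints of the pieces, and the zeros of $f'$ and $f''$ in those pieces with $i\ge2$. By Rolle's theorem $\mathcal Z$ has bounded cardinality. With $d=d(x)$ the distance from $x$ to $\mathcal Z$,
$$m\{x,d(x)\}\le C|f'(x)|,\qquad 0\le x\le1 .\tag{5.4}$$
This is trivial outside $\mathcal I$, or if $i=1$. Otherwise $|f'|$ is monotone on $[x-d,x+d]$, so $|f'|\le|f'(x)|$ on one half of that interval. A finite difference of $f'$ of order $i-1$ there gives $d^{k-1}\le d^{i-1}\le C|f'(x)|$. Taylor's theorem and the equivalence of norms on polynomials give $m(x,d)\le C\{|f'(x)|+Bd^{k-1}\}$. This proves (5.4).

By (5.3) and (5.4),
$$|f'(y)-f'(x)|\le C\,\frac{|y-x|}{d}\Big(1+\frac{|y-x|}{d}\Big)^{k-1}|f'(x)|.$$
Consequently, if $x\in\mathcal I$, $d(x)\ge Th$ with $T$ large, $|y-x|\le h$ and $h\to0$, then
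$$m(x,h)=|f'(x)|,\qquad \frac{f'(y)}{f'(x)}=1+O(T^{-1}),\qquad\frac{f_h'(x)}{f'(x)}=1+O(T^{-1})+o(1).\tag{5.5}$$

Next we show that
$$z_{\min}\ge c,\qquad cn^{-1/5}\le b\le Cn^{-1/(2k+1)}.\tag{5.6}$$
The upper bound on $b$ follows from (2.1) and $m(x,h)\ge c\max\{h,d(x)\}^{k-1}$. Restricting (2.1) to an interval of length $2b$ adjacent to a minimiser of $z$, and using (5.3), gives $1\ge2\exp(-Cz_{\min}^2)$. Finally, $z(x,b)^2\le Cnb^5$ at a zero of $f'$.

Put $I(\theta)=b^{-1}\int_0^1\exp\{-\frac12\theta z(x,b)^2\}\,dx$. By (2.1),
$$I(\theta)\le e^{-(\theta-1)z_{\min}^2/2}\quad(\theta>1),\qquad I(\theta)\ge e^{(1-\theta)z_{\min}^2/2}\quad(\theta<1).\tag{5.7}$$

*Windows.* Let $\beta$ be a scale. Along a subsequence, choose finitely many centres $x_l\in\mathcal Z$ whose mutual distances are of larger order than $\beta$, with every point of $\mathcal Z$ within $O(\beta)$ of a centre. The windows are the intervals $[x_l-T\beta,x_l+T\beta]$, for a large constant $T$.

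By (5.3) and the Arzelà–Ascoli theorem, we may assume that
$$f'(x_l+\beta s)/m(x_l,\beta)\to P_l(s)$$
locally in $C^1$. Each $P_l$ has polynomial growth and finitely many sign changes. It is not identically zero, by (5.3) and (5.4) at a nearby point with $d(x)\ge\beta$. By dominated convergence,
$$f'_{r\beta}(x_l+\beta s)/m(x_l,\beta)\to (K_r*P_l)(s)$$
locally in $C^1$, uniformly for $r$ in compact subsets of $(0,\infty)$.

The number of zeros of $K_r*P$, counted with multiplicity, is at most the number of sign changes of $P$ (Karlin (1968, Chapter 5)). So if $K_r*P_l$ has a multiple zero, it has strictly fewer sign changes than $K_{r'}*P_l$ for every $r'<r$. This can happen for only finitely many $r$. We call $r$ *regular* if it happens for no $l$.

**Lemma 5.4.** *Let $\beta$ be a scale, with windows as above. Assume either* (I) *$\beta/b\to\infty$, or* (II) *$\beta=b$ and $z_{\min}\to\infty$.*

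(a) *Let $r$ be regular, with $r>1$ in case* (II). *Then $P\{N(\hat f_{r\beta})=N(f_{r\beta})\}\to1$.*

(b) *Suppose $\hat h/\beta\to r_0\in(0,\infty)$ in probability. Let $r=r_0(1+\mu^2)^{1/2}$ be regular, with $v(\mu)<r_0^3$ in case* (II). *Then $P\{N(\hat f^*_{\mu\hat h})=N(f_{r\beta})\}\to1$.*

**Proof.** By Lemma 5.2 only zeros in $\mathcal I$ matter. In both cases $\min_xz(x,\beta)\to\infty$, because $z(x,\beta)^2\ge(\beta/b)^3z(x,b)^2$. Take $T$ so large that all zeros of each $K_r*P_l$ lie in $(-T,T)$. By Lemma 5.1(a), the estimated derivative, rescaled as above, converges to $K_r*P_l$ in $C^1[-T,T]$. The zeros of the limit are simple, so the counts agree in each window.

Divide the rest of $\mathcal I$ into cells of length at most $\beta$, all but boundedly many of length $\beta$. Let $\xi$ be $(n\beta^3)^{1/2}$ times the noise, meaning $(\hat f_{r\beta}-f_{r\beta})'$ in (a) and the last two terms of (5.1) in (b). Put $s^2=r^{-3}$ in (a) and $s^2=v(\mu)/r_0^3$ in (b). For each $\theta<1$, each $x$ in a cell, and $t$ in the range of Lemma 5.1(b),
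$$P\big(\sup\nolimits_{\rm cell}|\xi|\ge t\big)\le C\exp[-\theta t^2/\{2s^2\sigma^2f(x)\}].\tag{5.8}$$

In (a) this is Lemma 5.1(b). In (b) we restrict to the event that $\hat h/\beta$ is near $r_0$ and $\hat f_{\hat h}$ is near $f$. The lemma then bounds the sample term uniformly over bandwidths near $r\beta$, and bounds the resample term conditionally, with nonrandom constants. Their variance factors are arbitrarily close to $r^{-3}$ and $(\mu r_0)^{-3}$, which sum to $s^2$. Divide $[0,t]$ into a large fixed number of parts, according to the size of the sample term, and multiply the two bounds. This gives (5.8).

By (5.5) and (5.8), for any $\theta<1$ and large $T$, the probability that some cell contains a zero is at most
$$C\beta^{-1}\int_0^1\exp\{-\theta z(x,\beta)^2/(2s^2)\}\,dx+o(1)\le C\,I\{\theta s^{-2}(\beta/b)^3\}+o(1).$$
This tends to 0 by (5.6) and (5.7). In case (II) we use the fact that $s^2<1$, and choose $\theta>s^2$. ∎

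### 5.4. Proof of Theorem 3.2

*Part (a).* If $h(f)$ is bounded away from zero, Theorem 3.1 applies. Otherwise take $\beta=h(f)\to0$. Lemma 5.4(a), at regular values on either side of 1, gives $\hat h/\beta\to1$. Choose $\mu\le\lambda$ with $(1+\mu^2)^{1/2}$ regular. By Lemma 5.4(b), $p_n(\lambda)\le p_n(\mu)\to0$.

*Part (b).* For any scale $\beta$ with $\beta/b\to\infty$ we have $h(f)=o(\beta)$, so Lemma 5.4(a) gives $P(\hat h\le\beta)\to1$. Hence $\hat h=O_p(b)$.

Let $x_0$ minimise $z(\cdot,b)$. For large $n$ it lies in $\mathcal I$. Consider $(n\epsilon^3b^3)^{1/2}\hat f'_{\epsilon b}(x_0+ib)$ for $1\le i\le L$. These variables are asymptotically jointly normal, and by (5.3) their means are $O(\epsilon^{3/2})$. Their limiting correlations vanish as $\epsilon\to0$, so their signs approach independent fair signs. Letting $\epsilon\to0$ and then $L\to\infty$ shows that $b/\hat h=O_p(1)$.

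Thus, with arbitrarily high probability, $r=\lambda\hat h/b$ lies in a fixed compact subset of $(0,\infty)$. Likewise, by (5.3) and Lemma 5.1(a), the conditional means of
$$(nb^3)^{1/2}(\hat f^*_{\lambda\hat h})'(x_0+ib),\qquad1\le i\le2j+2,$$
are bounded. Conditionally, this vector is asymptotically normal with covariances $f(x_0)\int K_r'(i-u)K_r'(i'-u)\,du$. That matrix is continuous in $r$, and nonsingular because translates of $K_r'$ are linearly independent. The conditional probability of alternating signs is therefore bounded below, and alternating signs imply more than $j$ modes.

*Part (c).* Put $r_0=\max(1,\rho)$. We establish two statements:

1. If $r<1$, then $P\{N(\hat f_{rb})>j\}\to1$.
2. If $\hat h/b\to r_0$ and $v(\lambda)>r_0^3$, then $P\{N(\hat f^*_{\lambda\hat h})>j\}\to1$.

Statement 1 and Lemma 5.4(a) give $\hat h/b\to r_0$. If $v(\lambda)<r_0^3$, Lemma 5.4(b) with a suitable $\mu$ just below $\lambda$ then gives $p_n(\lambda)\to0$. Statement 2 gives the remaining assertion.

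The two statements have a common proof, with one stage of sampling for the first and two for the second. For the first put $r_1=r$. For the second put $r_1=r_0(1+\lambda^2)^{1/2}$ and $r_2=\lambda r_0$. In either case $s^2=\sum_ar_a^{-3}>1$.

Choose $\gamma>1$ and $q\in(1,2]$ with $\theta=q\gamma^4/s^2<1$. Let $\chi_a=K_{r_a}'1_{[-S,S]}$, with $S$ so large that
$$\sum_a\int\chi_a^2\ge\gamma^{-1/2}\sigma^2s^2 .$$

By (5.7), $I(\theta)\to\infty$. Points outside $\mathcal I$, or within $Tb$ of $\mathcal Z$, contribute $O(1)$ to it. So one of the remaining intervals makes a divergent contribution. Suppose $f'>0$ there, the other case being symmetric.

Cut this interval into cells of length $2Sb$, with midpoints $y_l$, discarding any remainder. Put $V_l=\gamma^3z(y_l,b)^2/s^2$. If $T$ is large, (5.5) gives $\sum_le^{-qV_l/2}\to\infty$. Each term is at most 1, so the cells can be split into $j+1$ consecutive blocks, each with divergent sum.

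At the ends of the blocks the estimated derivative is positive with probability tending to 1, since $z_{\min}\to\infty$. It suffices to show that it is negative somewhere in each block.

Fix a block. Put $\Lambda=\sum_le^{-qV_l/2}$ and $w_l=e^{-qV_l/2}/\Lambda$, the sum being over that block. Define
$$\psi_{la}(y)=-\frac{\gamma\,bf'(y_l)}{\sigma^2s^2}\,\chi_a\Big(\frac{y_l-y}{b}\Big).$$
This function is supported in cell $l$, has integral zero, and is $O(b)$. Let $Q_l$ be the law under which the sample is drawn from $f+\psi_{l1}$ and, for statement 2, the resample is drawn from $\hat f_{\hat h}+\psi_{l2}$. The second perturbation is made only on an event, of probability tending to 1, on which $\hat h/b=r_0+o(1)$, $\hat f_{\hat h}\le2B$ and $\hat f_{\hat h}=f+o(1)$ on $\mathcal I$.

Let $L_{l1}$ and $L_{l2}$ be the likelihood ratios of the two stages, with $L_{l2}=1$ when there is no second perturbation. Expanding $(1+x)^q$ to second order gives, for large $n$,
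$$E(L_{l1}^q)\le E\{(L_{l1}L_{l2})^q\}\le\exp\{q(q-1)V_l/2\}.$$

Given the cell to which each observation belongs, the $L_{l1}$ are independent with mean 1. Given the sample and the cell of each resampled point, so are the $L_{l2}$. For independent centred variables, $E|\sum\xi_l|^q\le2\sum E|\xi_l|^q$ (von Bahr and Esseen (1965)). Apply this conditionally to $\sum w_l(L_{l1}-1)$ and to $\sum w_lL_{l1}(L_{l2}-1)$. We obtain
$$E\Big|\sum_lw_lL_{l1}L_{l2}-1\Big|^q\le C\sum_lw_l^q\,e^{q(q-1)V_l/2}=C\Lambda^{1-q}\to0 .$$
So $Q=\sum w_lQ_l$ is within $o(1)$ of the true law in total variation. In particular, the event used above also has $Q$-probability tending to 1.

Under $Q_l$, the estimated derivative at $y_l$ is the sum of three parts:

- the smoothed version of $f'$, which is at most $\gamma^{1/4}f'(y_l)$ if $T$ is large;
- the effect of the perturbations, which is at most $-\{\gamma^{1/2}+o(1)\}f'(y_l)$;
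- noise, which by Lemma 5.1(a) is $O_p\{(nb^3)^{-1/2}\}=o_p\{f'(y_l)\}$, uniformly in $l$.

The derivative is therefore negative at some midpoint with probability tending to 1 under $Q$, and hence under the true law. ∎

### 5.5. Proofs of Theorems 3.3 and 3.4

*Theorem 3.3.* Under the null hypothesis $\rho=0$, so part (a) follows from Theorem 3.2(b) and (c).

For (b), take an infinitely differentiable $f_0\in\mathcal S(B/2)$ with $j$ modes, such that $f_0'(x)=(x-x_1)^2$ near an interior point $x_1$ and all other zeros of $f_0'$ are simple. Let $\chi$ be smooth and supported in that neighbourhood, with $\int\chi=0$ and $\chi'=1$ near $x_1$. Put $f=f_0+\eta^2\chi$ with $\eta=n^{-1/8}$. For large $n$ and $B$ it has the stated shape and lies in $\mathcal N_k(B)$.

If $h=An^{-1/6}$ with $A$ fixed, then $z(x,h)$ is bounded on $|x-x_1|\le\eta$, while $\eta/h\to\infty$. So (2.1) forces $n^{1/6}b\to\infty$. Since $m(x,b)\ge c\eta^2$ everywhere, $z_{\min}^2\ge cn^{1/2}b^3\to\infty$. Now apply Theorem 3.2(c). ∎

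*Theorem 3.4.* By (5.6) and Theorem 3.2(a), (iii) implies (ii), which implies (i). By Theorem 3.3(a), (ii) implies (iv) and the final assertion. It remains to show that (i) and (iv) fail along any subsequence with $h(f)=O(\beta)$, where $\beta=n^{-1/7}$.

Form windows at scale $\beta$. If $m(x_l,\beta)/\beta^2\to\infty$, then $P_l$ is affine and $K_r*P_l=P_l$. In such a window $f'$ and $f'_{r\beta}$ have the same number of zeros, all simple.

Otherwise we may assume that $m(x_l,\beta)/\beta^2$ converges, and we call the window a *fold*. There $f'(x_l)$ and $f''(x_l)$ tend to 0, so $|f'''|\ge1/B$ nearby. Thus $P_l$ is strongly convex or strongly concave, and $K_r*P_l$ has no zeros for large $r$.

For large $r$ we also have $N(f_{r\beta})\le j$. Hence $f'$ has at most $2j-1$ zeros outside the folds. Since $f$ has more than $j$ modes, there is at least one fold.

At a fold, (5.6) gives $c\le z_{\min}^2\le z(x_l,b)^2\le C(b/\beta)^3\le C$. So $z_{\min}$ and $h(f)/b$ are bounded, and Theorem 3.2(b) shows that (i) fails.

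To treat (iv) we remove each fold. Suppose $G(s)=\lim f'(x_l+\beta s)/\beta^2$ is convex, the concave case being symmetric. Let $\omega$ be smooth, odd and compactly supported, with $\omega(s)=s$ on $[-1,1]$. Put $\psi(s)=aA\,\omega(s/A)$, where $a>|\min G|$. For large $A$ we have $G+\psi'>0$ everywhere and $|\psi'''|\le1/(2B)$.

Add $\beta^3\psi\{(x-x_l)/\beta\}$ to $f$, and do likewise at every fold. For large $n$ the result $g$ lies in $\mathcal N_3(2B)$, and $n\int(f-g)^2/g=O(n\beta^7)=O(1)$. The likelihood ratio of samples from $f$ and $g$ therefore has bounded second moment under $g$. By the Cauchy–Schwarz inequality, tests with vanishing size have vanishing power. ∎

### 5.6. Proofs of Theorems 3.5 and 3.6(a)

We first show that
$$h(f)\ge c\,\Delta(f)^{1/3}\quad\text{for }f\in\mathcal S(B).\tag{5.9}$$
Let $h$ be small, and let $x<x'$ be level points with $f(x')-f(x)>3Bh^3$. We claim that $f_h'>0$ somewhere in $(x,x')$.

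If $f''(x)>2Bh$, then $f'>0$ on $(x,x+h]$, so $x+h<x'$. Moreover
$$f_h'(x+h)\ge hf''(x)-Bh^2-O(e^{-c/h^2})>0 .$$
The case $f''(x')<-2Bh$ is symmetric. In the remaining case we use the Taylor bound $|f_h-f-\frac12h^2f''|\le\frac12Bh^3$, which gives
$$f_h(x')-f_h(x)\ge f(x')-f(x)-3Bh^3>0 .$$
This proves the claim, and falls are treated in the same way as rises. So $\Delta(f)>3Bh^3$ implies $N(f_h)>j$. Since $\Delta(f)\le B$, (5.9) follows.

Theorem 3.5(a) now follows from (5.6) and Theorem 3.2(a), and Theorem 3.6(a) from Theorem 3.1.

For Theorem 3.5(b), take $f_0$ and $\chi$ as in Section 5.5, except that $f_0'(x)=-(x-x_0)^{k-1}$ near another point $x_0$. When $k$ is even, $x_0$ is one of the $j$ modes. Put $f=f_0-\epsilon^2\chi$ with $\epsilon=A^{1/3}n^{-1/(2k+1)}$.

Near $x_1$ we have $f'(x)=(x-x_1)^2-\epsilon^2$, so $\Delta(f)\ge\epsilon^3$ for large $n$. Smoothing at bandwidth $2\epsilon$ removes the two zeros there, so $h(f)\le2\epsilon$. Also $z(x_0,b)^2\le Cnb^{2k+1}$, so by (5.6) $z_{\min}$ is bounded and $b\asymp\epsilon$. Theorem 3.2(b) applies. ∎

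### 5.7. Proof of Theorem 3.6(b)

Take $f_0$ and $\chi$ as in Section 5.5, but replace one mode by a plateau $[x_0-w,x_0+w]$. Arrange that $f_0'>0$ on $[x_0-3w,x_0-w)$ and $f_0'<0$ on $(x_0+w,x_0+3w]$, and that $[x_0-3w,x_0+3w]$ lies in $\mathcal I$ and avoids the support of $\chi$.

Put $\epsilon=\max(\delta_n^{1/3},1/\log n)$. Choose $\beta$ with $\epsilon=o(\beta)$ and $\beta=o\{(\log n)^{-1/2}\}$. Define $\kappa$ by $n\beta^5\kappa^2=f_0(x_0)$, so that $\kappa=n^{-1/2+o(1)}$. On $[0,1]$ let
$$f(x)=f_0(x)-\epsilon^2\chi(x)-\tfrac12\kappa\{(x-x_0)^2-a\},$$
where $a$ is chosen so that $\int f=1$. Each derivative is bounded uniformly in $n$. Since $\kappa=o(\epsilon^2)$, we have $\Delta(f)\ge\epsilon^3\ge\delta_n$ for large $n$.

Consider bandwidths $h\asymp\beta$, for which $e^{-c/h^2}$ is smaller than every power of $1/n$. The statements below about the resample will be used only after we have shown that $\hat h$ has exact order $\beta$.

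*Away from the plateau.* Near $x_1$ we have $f_h'\ge h^2/2$. The other $2j-2$ zeros of $f_0'$ outside the plateau are simple. By (5.2), the noise and its derivative are $O_p(n^{-1/4})$. With Lemma 5.2, this shows that the estimated derivative has exactly $2j-2$ sign changes outside $[x_0-2w,x_0+2w]$, with probability tending to 1. This holds for both sample and resample.

*Near the plateau.* For $\beta\le|x-x_0|\le2w$, the signs of $f_0'$ give
$$\operatorname{sgn}(x_0-x)\,f_h'(x)\ge\tfrac12\kappa|x-x_0| .$$
The noise has order $(n\beta^3)^{-1/2}\asymp\kappa\beta$. By Lemma 5.1(a) and Chebyshev's inequality, a cell of length $\beta$ at distance $l\beta$ from $x_0$ contains a zero with probability at most $C/l^2$. So the probability of a zero with $T\beta\le|x-x_0|\le2w$ is at most $C/T$.

*The central window.* We have $f_h'(x_0+\beta s)/(\kappa\beta)\to-s$ locally in $C^1$. The central limit theorem, with tightness from the moment bounds in the proof of Lemma 5.1, gives
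$$\frac{\hat f'_{r\beta}(x_0+\beta s)}{\kappa\beta}\ \Longrightarrow\ Y(r,s)=-s+\int K_r'(s-u)\,dW(u)$$
locally in $C^1$, where $W$ is a standard Wiener process.

The number of sign changes of $Y(r,\cdot)$ is nonincreasing in $r$. Let $R$ be the infimum of those $r$ for which it equals 1. As a process in $s$, $r^{3/2}Y(r,rs)$ has the law of $-r^{5/2}s+\int K'(s-u)\,dW(u)$. Letting $r\to0$ and $r\to\infty$ shows that $0<R<\infty$ almost surely.

By Bulinskaya's lemma, a $C^1$ process with locally bounded one-dimensional densities almost surely has only simple zeros (Azaïs and Wschebor (2009, Proposition 1.20)). So for fixed $r$ and $T$, the number of sign changes in $[-T,T]$ is an almost surely continuous functional of $Y(r,\cdot)$. Letting $T\to\infty$, and using the two preceding steps, we find that $\hat h/\beta\Rightarrow R$, jointly with the process above.

Now apply the same argument conditionally to (5.1). With $W^*$ an independent Wiener process, it shows that $p_n(\lambda)$ converges in distribution to
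$$P\Big[\,Y\{R(1+\lambda^2)^{1/2},\cdot\}+\int K'_{\lambda R}(\cdot-u)\,dW^*(u)\ \text{ changes sign more than once}\ \Big|\ W\Big].\tag{5.10}$$

Finally, suppose $j=1$ and $f\in\mathcal S(B)$ is fixed, with a single level point $x_0$ of order 2. Take $\kappa=|f''(x_0)|$ and define $\beta$ by $n\beta^5\kappa^2=f(x_0)$. Then $\operatorname{sgn}(x_0-x)f_h'(x)\ge c|x-x_0|$ for all $x\in\mathcal I$ with $|x-x_0|\ge\beta$. Lemma 5.2 and the last two steps apply unchanged, so (5.10) is the regular null limit. ∎

The expression for this limit in Hall and York (2001, Section 3.2) has the sample term at bandwidth $R$, and so omits the second smoothing in (5.1). Their values of $\lambda_\alpha$ came from simulating the test itself, and are unaffected.

## References

Ameijeiras-Alonso, J., Crujeiras, R. M. and Rodríguez-Casal, A. (2019). Mode testing, critical bandwidth and excess mass. *TEST* **28**, 900-919.

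Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495-500.

Cheng, M.-Y. and Hall, P. (1999). Mode testing in difficult cases. *Ann. Statist.* **27**, 1294-1315.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36**, 1758-1785.

Gross, K. I. and Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory* **59**, 224-246.

Hall, P., Minnotte, M. C. and Zhang, C. (2004). Bump hunting with non-Gaussian kernels. *Ann. Statist.* **32**, 2124-2141.

Hall, P. and York, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11**, 515-536.

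Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* **79**, 87-120.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press, Stanford.

Kostyshak, S. (2025). Flatness-robust critical bandwidth. arXiv:2504.03594.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91**, 115-132.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43**, 97-99.

Silverman, B. W. (1983). Some properties of a test for multimodality based on kernel density estimates. In *Probability, Statistics and Analysis* (Edited by J. F. C. Kingman and G. E. H. Reuter), 248-259. Cambridge University Press, Cambridge.

Stone, C. J. (1983). Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent Advances in Statistics* (Edited by M. H. Rizvi, J. S. Rustagi and D. Siegmund), 393-406. Academic Press, New York.

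von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299-303.
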